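# Sliced-Wasserstein Flows Are Minimax Optimal: Generalization, Global Convergence and Finite-Particle Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced-Wasserstein flow (SWF) generates samples by moving noisy particles along one-dimensional optimal transport maps. Its original guarantees compare the algorithm with a diffusion and do not show that it learns the data distribution. We prove that it does, at the optimal statistical rate, when the data density is bounded above and below on a ball of $\mathbb R^d$ and the particles are confined to that ball. First, the minimizer of the entropy-regularized loss to $n$ raw samples is minimax optimal in Kullback-Leibler (KL) divergence for every Sobolev smoothness $0<\beta\le (d+1)/2$. It passes from generalizing to memorizing at the noise level $n^{-1-1/d}$, up to logarithms. Second, if the log-density has $(d+1)/2$ square-integrable derivatives and the noise decays like $1/t$, the flow converges to its target at rate $1/t$ in KL, from every initial law and in every dimension. Third, on this class, a normalized SWF with finitely many particles, directions and steps attains the minimax rate in total variation in time polynomial in $n$.

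## 1. Introduction

In implicit generative modeling, one observes independent samples $Y_1,\dots,Y_n$ of an unknown law $\nu$ and has to produce new ones. A guarantee for such a method should show that training succeeds in reasonable time and that the output is close to $\nu$. It should also exclude copying the training set, which a bound in total variation (TV) or KL divergence does.

Liutkus et al. (2019) introduced SWF as a nonparametric method that lends itself to analysis. Building on Bonnotte (2013), they simulate the Wasserstein gradient flow of
$$\mu\mapsto \tfrac12\,\mathcal{SW}_2^2(\mu,\nu_n)+\lambda\mathcal H(\mu), \tag{1}$$
where $\nu_n$ is the empirical measure and $\mathcal H$ is the negative entropy. They construct the flow for smooth targets and, under regularity assumptions on the drift, bound its discretization error over a finite horizon with infinitely many particles. They argue that the entropy prevents over-fitting. Neither this claim nor the closeness of the output to $\nu$ is proved there.

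Later work shows that convergence is delicate. For $\lambda=0$, Cozzi and Santambrogio (2025) prove $\mathcal{SW}_2^2=O(1/t)$ for an isotropic Gaussian target. Thurin et al. (2026) obtain rates for a discrete scheme between Gaussians; for other targets they need density bounds along the trajectory. Spurious critical points exist (Vauthier et al., 2025), and they can be smooth and stable (Choi and Seo, 2026). For Sobolev kernel discrepancies of order larger than one, which are linearized analogues of $\mathcal{SW}_2$, Chizat et al. (2026) prove local convergence.

For $\lambda>0$, SWF is a mean-field Langevin dynamics. The general theory (Chizat, 2022; Nitanda et al., 2022; Chizat et al., 2025) gives convergence at a rate that is exponentially small in $1/\lambda$, and it allows only logarithmic cooling.

On the statistical side, Nadjahi et al. (2019) study minimum sliced-Wasserstein estimators in parametric models. Minimax results for neural generative models, such as those of Liang (2021) and Oko et al. (2023), assume that the training problem is solved globally. Kernel estimators are both optimal and cheap, but they smooth the data explicitly, whereas SWF transports its particles toward the atomic measure $\nu_n$.

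This paper settles three questions for SWF on a ball.

- **Does entropy prevent over-fitting?** It does, optimally. The minimizer of (1) is a minimax density estimator, and we locate the value of $\lambda$ below which it memorizes (Theorem 1).
- **Does the flow find the target?** With $\lambda_t\asymp1/t$, it converges at rate $1/t$ to every smooth positive density, from any initial law (Theorem 2).
- **Does the finite algorithm learn?** After the drift is divided by the current loss, it produces minimax optimal samples in polynomial time (Theorem 3 and Corollary 2).

We know of no earlier polynomial global rate for SWF on a nonparametric class of targets, and of no earlier bound on its KL or TV risk.

Two estimates drive the proofs. The first bounds the oscillation of the sliced Kantorovich potential *linearly* by the sliced distance, with no assumption on the current measure. The second shows that some density close to $\nu$ fits the data in $\mathcal{SW}_2$ much better than $\nu$ itself does.

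Several ideas are borrowed. Suzuki et al. (2023) and Wang et al. (2024) use a small loss to control log-Sobolev constants during annealing, in problems where the loss bounds the potential directly. Domingo-Enrich et al. (2021) relate noisy flows of an unsquared kernel discrepancy to constrained maximum likelihood. Source conditions and exact penalization are classical in inverse problems (Burger and Osher, 2004). Park and Slepčev (2025) compare $\mathcal{SW}_2$ with a negative Sobolev norm. Our comparison density comes from stratified sampling (Beck and Chen, 1987), and our treatment of particles adapts the conditional log-Sobolev argument of Chen et al. (2022).

## 2. Technical Background

### 2.1 Sliced-Wasserstein distance and its potential

Let $d\ge2$, let $\Omega$ be the closed unit ball of $\mathbb R^d$, and let $u$ be the uniform law on $\Omega$. We write $d\theta$ for the uniform law on the unit sphere and $\mu_\theta$ for the law of $\theta\cdot X$ when $X\sim\mu$. Each $u_\theta$ has the density $w(z)=c_d(1-z^2)^{(d-1)/2}$.

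A law $m$ on $[-1,1]$ has distribution function $F_m$ and quantile function $Q_m(p)=\min\{z\in[-1,1]:F_m(z)\ge p\}$. Thus $Q_m(p)\le z$ if and only if $p\le F_m(z)$.

SWF sees its target only through projections. We therefore let the target be any *sketch*, meaning a measurable family $\omega=(\omega_\theta)$ of laws on $[-1,1]$. A measure on $\Omega$ is identified with the family of its projections. Set
$$\mathcal{SW}_2^2(\mu,\omega)=\int \mathcal W_2^2(\mu_\theta,\omega_\theta)\,d\theta=\int\!\!\int_0^1|Q_{\mu_\theta}-Q_{\omega_\theta}|^2\,dp\,d\theta .$$
This is an $L^2$ distance between quantile functions. With $T_\theta=Q_{\omega_\theta}\circ F_{\mu_\theta}$, the potential and the drift are
$$\Psi_\mu(x)=\int\!\!\int_0^{\theta\cdot x}(z-T_\theta(z))\,dz\,d\theta,\qquad v(x,\mu)=\int\big(T_\theta(\theta\cdot x)-\theta\cdot x\big)\theta\,d\theta .$$
We have $|v|\le2$, and $v=-\nabla\Psi_\mu$ almost everywhere. The loss is convex along mixtures (see Section S1):
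$$\tfrac12\mathcal{SW}_2^2(\mu',\omega)\ge\tfrac12\mathcal{SW}_2^2(\mu,\omega)+\int\Psi_\mu\,d(\mu'-\mu). \tag{2}$$

### 2.2 Entropy and log-Sobolev inequalities

We normalize the entropy as $\mathcal H(\mu)=\mathrm{KL}(\mu|u)$ and use the same symbol on $\Omega^N$ with reference $u^{\otimes N}$. The relative Fisher information is $\mathcal I(\mu|\gamma)=\int|\nabla\log(d\mu/d\gamma)|^2d\mu$. The uniform law on a convex body satisfies a log-Sobolev inequality. By the perturbation lemma of Holley and Stroock (1987), there is therefore $\alpha=\alpha(d)>0$ such that
$$\mathcal I(\mu|\gamma)\ge\alpha\, e^{-\operatorname{osc}U}\,\mathrm{KL}(\mu|\gamma)\qquad\text{whenever }\gamma\propto e^{-U}u, \tag{3}$$
where $\operatorname{osc}U=\sup_\Omega U-\inf_\Omega U$.

### 2.3 Smoothness classes and minimax rates

Let $\mathcal C(\beta,A)$ be the set of laws $\nu=e^Vu$ for which $V$ extends to $\mathbb R^d$ with $\|V\|_\infty\le A$ and $\|V\|_{H^\beta}\le A$. Every smooth positive density on $\Omega$ belongs to $\mathcal C(\beta,A)$ for some $A$. Any estimator $\hat\nu$ satisfies
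$$\sup_{\nu\in\mathcal C(\beta,A)}\mathbb E\|\hat\nu-\nu\|_{\rm TV}\ge c\,n^{-\frac{\beta}{2\beta+d}},\qquad \sup_{\nu\in\mathcal C(\beta,A)}\mathbb E\,\mathrm{KL}(\hat\nu|\nu)\ge c\,n^{-\frac{2\beta}{2\beta+d}}. \tag{4}$$
The first bound is the classical application of Assouad's lemma (Tsybakov, 2009) to the densities $1+c\ell^\beta\sum_k\pm\varphi((x-x_k)/\ell)$, with disjoint smooth bumps of mean zero and $\ell=n^{-1/(2\beta+d)}$. Their logarithms have $H^m$ norm $O(c\ell^{\beta-m})$ for each integer $m\ge0$, so by interpolation they lie in the class for small $c$. The second bound follows by Pinsker's inequality.

Throughout, we write
$$s=\frac{d+1}2,\qquad \varepsilon_n=n^{-\frac{2s}{2s+d}}=n^{-\frac{d+1}{2d+1}} .$$
The constants $c,C$ and those hidden in $\lesssim$ depend only on $d,\beta,A$ and on the parameters $M,\kappa$ introduced below.

## 3. Learning with Regularized Sliced-Wasserstein Flows

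All proofs are in the supplementary document.

### 3.1 Generalization and memorization

The functional (1) is lower semicontinuous and strictly convex on its domain, so it has a unique minimizer $\mu_{n,\lambda}$ in $\mathcal P(\Omega)$.

**Theorem 1.** *Let $0<\beta\le s$, $\nu\in\mathcal C(\beta,A)$ and $n\ge2$.*

*(a) There is $C_0=C_0(d,A)$ such that, for $(C_0\log n/n)^{1+1/d}\le\lambda\le1$,*
$$\mathbb E\,\mathrm{KL}(\mu_{n,\lambda}|\nu)\le C\Big(\lambda^{\frac{2\beta}{d+1}}+\frac1{n\,\lambda^{d/(d+1)}}\Big).$$
*In particular, $\lambda=n^{-(d+1)/(2\beta+d)}$ attains the minimax rate $n^{-2\beta/(2\beta+d)}$.*

*(b) If $\lambda=\lambda_n>0$ and $\lambda_n\, n^{1+1/d}\log n\to0$, then for every $\delta>0$,*
$$\mathbb E\,\mu_{n,\lambda}\big(\{x:\min_i|x-Y_i|\le\delta n^{-1/d}\}\big)\to1 .$$
*Consequently $\mathbb E\|\mu_{n,\lambda}-\nu\|_{\rm TV}\to1$.*

The bound in (a) is that of a high-order kernel estimator with bandwidth $\lambda^{1/(d+1)}$. For $\lambda=n^{-a}$, the minimizer is consistent in KL when $0<a<1+1/d$, and it collapses onto the training set when $a>1+1/d$. The transition occurs when the bandwidth reaches the spacing of the data.

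### 3.2 Global convergence under fast cooling

We next let the noise level vary in time and reflect the diffusion at the boundary:
$$dX_t=v(X_t,\mu_t)\,dt+\sqrt{2\lambda_t}\,dW_t-X_t\,d\Gamma_t,\qquad\mu_t=\mathrm{Law}(X_t). \tag{5}$$
Here $X_t\in\Omega$, and the local time $\Gamma$ increases only when $|X_t|=1$. One assumption covers both exact and empirical targets.

**H1.** *We have $\nu\in\mathcal C(s,A)$ and $\varepsilon\in[0,1]$, and there is $\pi\in\mathcal P(\Omega)$ with*
$$\nu/2\le\pi\le2\nu,\qquad \mathcal{SW}_2(\pi,\omega)+\mathrm{KL}(\pi|\nu)\le M\varepsilon .$$

The measure $\pi$ appears only in the analysis. If $\omega=\nu$, then H1 holds with $\pi=\nu$ and $\varepsilon=0$. If $\omega=\nu_n$, the choice $\pi=\nu$ cannot beat $n^{-1/2}$, but a different choice does.

**Proposition 1.** *Let $\nu\in\mathcal C(s,A)$. There is $M=M(d,A)$ such that $\omega=\nu_n$ satisfies H1 with $\varepsilon=\varepsilon_n$, with probability at least $1-C\exp(-n^{1/(2d+1)})$.*

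**Theorem 2.** *Assume H1. There is $\Lambda_0=\Lambda_0(d,A,M)\ge1$ with the following property. Let $\Lambda\ge\Lambda_0$ and*
$$\lambda_t=\max\{\varepsilon,\ \min(1,\Lambda/t)\}.$$
*For every $\mu_0\in\mathcal P(\Omega)$, equation (5) has a weak solution, and every weak solution satisfies*
$$\mathcal{SW}_2(\mu_t,\omega)+\mathrm{KL}(\mu_t|\nu)\le C\lambda_t\qquad\text{for all }t\ge1 .$$

The mechanism is the inequality
$$\operatorname{osc}\Psi_\mu\lesssim\mathcal{SW}_2(\mu,\omega)+\varepsilon, \tag{6}$$
which holds even when $\mu$ has atoms or holes. While the distance stays comparable to $\lambda_t$, the potential barriers are comparable to the temperature, and the constant in (3) does not degenerate. The resulting dissipation keeps the distance comparable to $\lambda_t$.

**Corollary 1.** *Let $\nu\in\mathcal C(s,A)$.*

*(a) With $\omega=\nu$ and $\varepsilon=0$, we have $\mathcal{SW}_2(\mu_t,\nu)+\mathrm{KL}(\mu_t|\nu)\le C\Lambda/t$ for $t\ge1$.*

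*(b) With $\omega=\nu_n$ and $\varepsilon=\varepsilon_n$, on the event of Proposition 1 we have $\mathrm{KL}(\mu_t|\nu)\le C\varepsilon_n$ for all $t\ge\Lambda/\varepsilon_n$.*

Both parts are immediate from Theorem 2 and Proposition 1. Part (b) shows that the optimal rate needs no early stopping.

### 3.3 A normalized Euler-Maruyama discretization

For $x\in\Omega^N$, let $\mu_x$ be its empirical measure. Let $r_\theta(i)$ be the rank of $\theta\cdot x^i$ among the $N$ projections, with ties broken by index. Given directions $\theta_1,\dots,\theta_L$, set
$$q_\theta(r)=N\int_{(r-1)/N}^{r/N}Q_{\omega_\theta}(p)\,dp,$$
$$\hat v^i=\frac1L\sum_{l=1}^L\big(q_{\theta_l}(r_{\theta_l}(i))-\theta_l\cdot x^i\big)\theta_l,\qquad \hat S^2=\frac1L\sum_{l=1}^L\mathcal W_2^2\big((\mu_x)_{\theta_l},\omega_{\theta_l}\big). \tag{7}$$
For $\omega=\nu_n$, these quantities are computed by sorting. The loss of a particle system is random, so we tie the temperature to it by feedback.

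> **Algorithm 1: Normalized SWF**
>
> **Input:** a sketch $\omega$, any $\bar X_0\in\Omega^N$, and $\varepsilon,\kappa,h,L,K,j$.
>
> For $k=0,\dots,K-1$:
> 1. Draw $L$ fresh uniform directions and compute $\hat v,\hat S$ at $x=\bar X_k$.
> 2. With independent standard Gaussian vectors $Z_k^i$, set
> $$\bar X_{k+1}^i=\mathrm{Proj}_\Omega\Big(\bar X_k^i+h\,\frac{\hat v^i}{(\hat S^2+\varepsilon^2)^{1/2}}+\sqrt{2\kappa h}\,Z_k^i\Big).$$
>
> **Output:** $j$ of the particles $\bar X_K^i$, drawn uniformly without replacement.

Apart from the projection and the averaging of quantiles, this is the update of Liutkus et al. with step size $h/\hat\Phi$ and regularization $\lambda=\kappa\hat\Phi$, where $\hat\Phi=(\hat S^2+\varepsilon^2)^{1/2}$.

### 3.4 Finite-time analysis with finitely many particles

**Theorem 3.** *There is $\kappa_0=\kappa_0(d,A)>0$ with the following property. Fix $\kappa\in(0,\kappa_0]$, assume H1 with $0<\varepsilon\le1/2$, and let*
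$$N\ge\varepsilon^{-5},\qquad L\ge\varepsilon^{-3},\qquad 0<h\le\varepsilon^{37},\qquad Kh\ge C\log(1/\varepsilon).$$
*Then, for every initial configuration and every $1\le j\le N$, Algorithm 1 satisfies*
$$\big\|\mathrm{Law}(\text{output})-\nu^{\otimes j}\big\|_{\rm TV}\le C\sqrt{j\varepsilon}.$$

The noise parameter $\kappa$ does not have to shrink with $\varepsilon$, because the normalization removes the entropic bias. The bound is also uniform in the number of iterations.

**Corollary 2.** *Let $n\ge4$. Run Algorithm 1 with $\omega=\nu_n$, $\varepsilon=\varepsilon_n$, $j=1$, $h=\varepsilon^{37}$ and the smallest admissible $N,L,K$. Let $\hat\nu$ be the law of its output given the data. Then*
$$\sup_{\nu\in\mathcal C(s,A)}\mathbb E\|\hat\nu-\nu\|_{\rm TV}\le C\,n^{-\frac{s}{2s+d}},$$
*which matches (4). The number of operations is polynomial in $n$, of degree bounded independently of $d$.*

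Theorem 3 applies conditionally on the data. Hence even an observer who holds the training set cannot distinguish $o(1/\varepsilon_n)$ generated points from fresh samples of $\nu$.

## 4. Conclusion and Future Directions

Entropy regularization turns sliced transport toward the raw data into an optimal density estimator. For smooth densities, keeping the noise proportional to the loss makes the flow and its particle approximation converge globally in polynomial time.

The results have three limitations, each of which suggests a further question.

1. The particles are confined to the known support of $\nu$, on which the density is bounded below. Liutkus et al. let them move in a larger domain. Unknown or disconnected supports are not covered.
2. Polynomial time is proved for $\beta\ge s$ and minimax optimality for $\beta\le s$, so they hold together at $\beta=s$. Polynomial time for rougher densities remains open.
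3. The exponents in Theorem 3 are not optimized, and the constants grow very fast with $d$ and $A$. The theorems do not give practical tuning rules in high dimension.

---

# Supplementary Document

## S1. Preliminary inequalities

Let $\mu,\omega$ be laws on $[-1,1]$. For $a,a'\in[-1,1]$, we have $(a-a')^2=2\int_{-1}^1(a'-z)(\mathbf 1_{a\le z}-\mathbf 1_{a'\le z})\,dz$. Taking $a=Q_\mu(q)$, $a'=Q_\omega(q)$ and integrating in $q$ gives
$$\mathcal W_2^2(\mu,\omega)=\int_{-1}^1c_z(F_\mu(z))\,dz,\qquad c_z(p)=2\int_{F_\omega(z)}^p(Q_\omega(q)-z)\,dq. \tag{S1}$$
The function $c_z$ is convex on $[0,1]$, vanishes at $F_\omega(z)$, and has the subgradient $2(Q_\omega(p)-z)$ at $p$. With $T=Q_\omega\circ F_\mu$, it follows that
$$\mathcal W_2^2(\mu',\omega)-\mathcal W_2^2(\mu,\omega)\ge2\int(T(z)-z)(F_{\mu'}-F_\mu)\,dz .$$
Integrating by parts and averaging over directions proves (2).

**Lemma S1.** *Let $\mu,\omega,\pi$ be laws on $[-1,1]$, let $T=Q_\omega\circ F_\mu$, and suppose that $\pi$ has a density at least $aw$, with $a>0$.*

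*(a) $\int|T(z)-z|^2w(z)\,dz\le2^{(d+5)/2}a^{-1}\big(\mathcal W_2^2(\mu,\pi)+\mathcal W_2^2(\omega,\pi)\big)$.*

*(b) If $\omega(I)\le B(|I|+\delta)$ for all closed intervals $I$, then $\int(F_\mu-F_\omega)^2dz\le2B\,\mathcal W_2^2(\mu,\omega)+4B^2\delta^2$.*

*(c) $\mathcal W_2^2(\pi,\omega)\le4a^{-1}\int(F_\pi-F_\omega)^2w^{-1}dz$.*

Part (a) is the source of (6): it controls the transport map under the fixed weight $w$, including where $\mu$ has no mass. Part (c) is known (Bobkov and Ledoux, 2019).

*Proof.* (a) Define
$$f(y)=\inf_{p\in[0,1]}\max\{|Q_\mu(p)-y|,\,|Q_\omega(p)-y|\},\qquad y(z)=\frac{z+T(z)}2 .$$
If $p\le F_\mu(z)$, then $Q_\mu(p)\le z$ and $Q_\omega(p)\le T(z)$. Otherwise $Q_\mu(p)>z$ and $Q_\omega(p)\ge T(z)$. In both cases, one of the two quantiles is at distance at least $|T(z)-z|/2$ from $y(z)$. Hence $|T(z)-z|\le2f(y(z))$.

Concavity gives $1-y(z)^2\ge(1-z^2)/2$, so $w(z)\le2^{(d-1)/2}w(y(z))$. Moreover $y(z')-y(z)\ge(z'-z)/2$ for $z'>z$, so the image of Lebesgue measure under $y$ is at most twice Lebesgue measure. Therefore
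$$\int|T(z)-z|^2w\,dz\le2^{(d+5)/2}\int f^2w\,dy\le2^{(d+5)/2}a^{-1}\int_0^1f(Q_\pi(p))^2\,dp .$$
Finally, $f(Q_\pi(p))^2\le|Q_\mu(p)-Q_\pi(p)|^2+|Q_\omega(p)-Q_\pi(p)|^2$.

(b) The closed interval between $z$ and $Q_\omega(q)$ has $\omega$-mass at least $|q-F_\omega(z)|$. Thus $|Q_\omega(q)-z|\ge(|q-F_\omega(z)|/B-\delta)_+$, and integration gives $c_z(p)\ge(|p-F_\omega(z)|-B\delta)_+^2/B$. Hence $(p-F_\omega(z))^2\le2Bc_z(p)+2B^2\delta^2$. Take $p=F_\mu(z)$ and use (S1).

(c) Convexity gives $c_z(F_\pi(z))\le2|Q_\omega(F_\pi(z))-z|\,|F_\pi(z)-F_\omega(z)|$. The map $Q_\omega\circ F_\pi$ is optimal from $\pi$ to $\omega$. By (S1) and Cauchy-Schwarz,
$$\mathcal W_2^2(\pi,\omega)\le2\,\mathcal W_2(\pi,\omega)\Big(\int\frac{(F_\pi-F_\omega)^2}{aw}\,dz\Big)^{1/2}.\qquad\square$$

To pass to dimension $d$, let $\mathfrak h=L^2(\mathbb S^{d-1}\times(-1,1),\,d\theta\,w(z)dz)$, and define
$$\phi(x)(\theta,z)=\frac{\mathbf 1_{z<\theta\cdot x}-\mathbf 1_{z<0}}{w(z)},\qquad Rg(x)=\langle g,\phi(x)\rangle_{\mathfrak h}=\int\!\!\int_0^{\theta\cdot x}g(\theta,z)\,dz\,d\theta .$$
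Then $\Psi_\mu=Rg$ for $g(\theta,z)=z-T_\theta(z)$, and
$$\Big\|\int\phi\,d(\mu-\mu')\Big\|_{\mathfrak h}^2=\iint\frac{(F_{\mu_\theta}-F_{\mu'_\theta})^2}{w}\,dz\,d\theta. \tag{S2}$$

**Lemma S2.** *We have $\sup_{x\in\Omega}\|\phi(x)\|_{\mathfrak h}\le C$ and $\|\nabla Rg\|_{L^2(u)}\le\|g\|_{\mathfrak h}$.*

*Proof.* A coordinate $\theta^{(1)}$ of a uniform direction has density proportional to $(1-z^2)^{(d-3)/2}$. For $z\in(0,1)$ and $|x|\le1$, this gives $\mathbb P(\theta\cdot x>z)\le\mathbb P(\theta^{(1)}>z)\le Cw(z)$. Hence $\|\phi(x)\|_{\mathfrak h}^2=2\int_0^1\mathbb P(\theta\cdot x>z)/w(z)\,dz\le C$.

For bounded continuous $g$, we have $\nabla Rg(x)=\int g(\theta,\theta\cdot x)\theta\,d\theta$, and Jensen's inequality gives the second claim. It extends to $\mathfrak h$ by density. $\square$

**Lemma S3.** *Let $\mu,\pi\in\mathcal P(\Omega)$, with $\pi_\theta(I)\le B(|I|+\delta)$ for all $\theta$ and all closed intervals $I$. For continuous $f\in H^s(\mathbb R^d)$,*
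$$\Big|\int f\,d(\mu-\pi)\Big|\le C(d,B)\,\|f\|_{H^s}\big(\mathcal{SW}_2(\mu,\pi)+\delta\big).$$

*Proof.* Let $\sigma=\mu-\pi$. The function $r\mapsto\hat\sigma(r\theta)/(ir)$ is the Fourier transform of $F_{\mu_\theta}-F_{\pi_\theta}$. Since $2s=d+1$, polar coordinates and Plancherel's identity give
$$\int|\hat\sigma(\zeta)|^2|\zeta|^{-2s}\,d\zeta=C\iint(F_{\mu_\theta}-F_{\pi_\theta})^2\,dz\,d\theta .$$
As $s>d/2$, the transform $\hat f$ is integrable. Fourier inversion, Cauchy-Schwarz and Lemma S1(b) give the claim. $\square$

**Lemma S4.** *Assume H1, and write $\nu=e^Vu$ and $S(\mu)=\mathcal{SW}_2(\mu,\omega)$. There is $b=b(d,A)\ge1$ such that, for all $\mu\in\mathcal P(\Omega)$,*
$$\operatorname{osc}\Psi_\mu\le b\,(S(\mu)+M\varepsilon), \tag{S3}$$
$$\Big|\int V\,d(\mu-\pi)\Big|+\mathrm{KL}(\pi|\nu)\le b\,(S(\mu)+M\varepsilon). \tag{S4}$$

*Proof.* We have $e^{-A}w/2\le\pi_\theta\le2e^Aw$ and $\mathcal{SW}_2(\mu,\pi)\le S(\mu)+M\varepsilon$. Integrating Lemma S1(a) over $\theta$ bounds $\|z-T_\theta(z)\|_{\mathfrak h}$ by a multiple of $S(\mu)+M\varepsilon$. Lemma S2 then gives (S3). Lemma S3 with $\delta=0$ gives (S4). $\square$

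We will use (S4) through the identity
$$\mathcal H(\mu)-\mathcal H(\pi)=\mathrm{KL}(\mu|\nu)-\mathrm{KL}(\pi|\nu)+\int V\,d(\mu-\pi). \tag{S5}$$

## S2. Proofs of Theorem 1 and Proposition 1

Fix $\ell\in(0,1]$. Partition $\Omega$ into the Voronoi cells $O_k$ of a maximal $\ell$-separated subset. Up to their boundaries the cells are convex. They have diameter at most $2\ell$ and satisfy $u(O_k)\ge(\ell/4)^d$. Define
$$\pi=\sum_k\nu_n(O_k)\,\nu(\cdot\,|O_k),\qquad D=\Big\|\int\phi\,d(\nu_n-\pi)\Big\|_{\mathfrak h},\qquad\chi^2=\sum_k\frac{(\nu_n(O_k)-\nu(O_k))^2}{\nu(O_k)} .$$
Let $E$ be the event $\{\nu/2\le\pi\le2\nu\}$.

**Lemma S5.** *Suppose that $\nu=e^Vu$ with $|V|\le A$. Then $\mathrm{KL}(\pi|\nu)\le\chi^2$, and $\mathcal{SW}_2(\pi,\nu_n)\le CD$ on $E$. Moreover,*
$$\mathbb E D^2\le\frac{C\ell}n,\qquad\mathbb E\chi^2\le\frac C{n\ell^d},\qquad\mathbb P(E^c)\le C\ell^{-d}e^{-cn\ell^d}.$$

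*Proof.* The first claim is the comparison between KL and the chi-square divergence. The second follows from Lemma S1(c) and (S2). The bounds on $\mathbb E\chi^2$ and $\mathbb P(E^c)$ follow from the binomial variance and Chernoff's inequality, summed over at most $(4/\ell)^d$ cells.

Let $\Pi$ be conditional expectation on the partition under $\nu$. Then $\int f\,d\pi=\int\Pi f\,d\nu_n$, so $D$ is the norm of the mean of the independent centered vectors $Z_i=(\phi-\Pi\phi)(Y_i)$. Thus
$$n\,\mathbb ED^2=\mathbb E\|Z_1\|^2=\iint\frac{\|(\mathrm{Id}-\Pi)\mathbf 1_{\theta\cdot x>z}\|_{L^2(\nu)}^2}{w(z)}\,dz\,d\theta .$$
Let $z\ge0$. Only cells cut by the hyperplane $\{\theta\cdot x=z\}$ contribute to the numerator, and such a cell contributes at most $\nu(O_k\cap\{\theta\cdot x>z\})$. Since $w$ decreases on $[0,1]$, the numerator is at most
$$\nu(z<\theta\cdot x\le z+2\ell)\le2e^A\ell\,w(z).$$
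For $z<0$, use the complementary half-space. Hence $\mathbb E\|Z_1\|^2\le4e^A\ell$. $\square$

### Proof of Theorem 1(a)

Take $\ell=\lambda^{1/(2s)}$, write $\mu=\mu_{n,\lambda}$, and work first on $E$. Compare the values of (1) at $\mu$ and $\pi$, and use (S5) together with
$$\tfrac14\mathcal{SW}_2^2(\mu,\pi)\le\tfrac12\mathcal{SW}_2^2(\mu,\nu_n)+\tfrac12\mathcal{SW}_2^2(\pi,\nu_n).$$
This gives
$$\tfrac14\mathcal{SW}_2^2(\mu,\pi)+\lambda\,\mathrm{KL}(\mu|\nu)\le CD^2+\lambda\chi^2+\lambda\int V\,d(\pi-\mu). \tag{S6}$$

Fix a Schwartz kernel whose Fourier transform is compactly supported and equals one near the origin. Let $V_1$ be the convolution of $V$ with this kernel at scale $\ell$, and let $V_0=V-V_1$. Since $\beta\le s$,
$$\|V_1\|_{H^s}\lesssim\ell^{\beta-s},\qquad\|V_0\|_{L^2}\lesssim\ell^\beta,\qquad\|V_0\|_\infty\lesssim1 .$$
By Lemma S3, Young's inequality and $\lambda=\ell^{2s}$,
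$$\lambda\int V_1\,d(\pi-\mu)\le C\lambda\ell^{\beta-s}\mathcal{SW}_2(\mu,\pi)\le\tfrac14\mathcal{SW}_2^2(\mu,\pi)+C\lambda\ell^{2\beta}.$$
For $m\in\{\mu,\pi\}$, the Donsker-Varadhan inequality and the boundedness of $V_0$ give
$$\pm\int V_0\,d(m-\nu)\le\tfrac12\mathrm{KL}(m|\nu)+\tfrac12\log\int e^{\pm2(V_0-\int V_0d\nu)}d\nu\le\tfrac12\mathrm{KL}(m|\nu)+C\ell^{2\beta}.$$
Inserting these bounds into (S6) yields $\mathrm{KL}(\mu|\nu)\lesssim D^2/\lambda+\chi^2+\ell^{2\beta}$ on $E$. By Lemma S5, the right side has expectation $\lesssim1/(n\ell^d)+\ell^{2\beta}$, which is the stated bound.

On $E^c$, comparison with $u$ gives $\lambda\mathcal H(\mu)\le2$, so $\mathrm{KL}(\mu|\nu)\le2/\lambda+A\lesssim n^2$. Since $n\ell^d\ge C_0\log n$, we have $\mathbb P(E^c)\lesssim n^{-3}$ for large $C_0$. This event contributes $O(1/n)$. $\square$

### Proof of Theorem 1(b)

Let $Y\sim\nu_n$ and $U\sim u$ be independent. The law of $(1-1/n)Y+U/n$ has entropy at most $d\log n$ and is within distance $2/n$ of $\nu_n$. Comparison with it gives
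$$\mathcal{SW}_2^2(\mu_{n,\lambda},\nu_n)\le4n^{-2}+2d\lambda\log n .$$
Slabs form a Vapnik-Chervonenkis class. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-1/n$, every slab $O$ satisfies $\nu_n(O)\le2\nu(O)+C\log n/n$. On this event, Lemma S3 applies to $\pi=\nu_n$, with additive term $\log n/n$.

Let $r=\delta n^{-1/d}$, which is at most one for large $n$. Let $f$ be the indicator of the $r/2$-neighborhood of the data, convolved with a standard mollifier of radius $r/2$. Then $0\le f\le1$, $f(Y_i)=1$, and $f$ vanishes outside the $r$-neighborhood $O_r$ of the data. Also $\|f\|_{H^s}\lesssim r^{-s}(nr^d)^{1/2}=(n/r)^{1/2}$. Therefore
$$1-\mu_{n,\lambda}(O_r)\le\int f\,d(\nu_n-\mu_{n,\lambda})\lesssim\Big(\frac{n^{1+1/d}}\delta\Big)^{1/2}\Big(\sqrt{\lambda\log n}+\frac{\log n}n\Big).$$
The right side tends to zero, by the hypothesis on $\lambda$ and because $d\ge2$. Since $\nu(O_r)\le e^A\delta^d$ and $\delta$ is arbitrary, the claim on total variation follows. $\square$

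### Proof of Proposition 1

We use the following consequence of Bousquet (2002). Let $Z_i$ be i.i.d. centered vectors in a separable Hilbert space, with $\|Z_i\|\le B$ and $\operatorname{Var}\langle g,Z_i\rangle\le\sigma^2\|g\|^2$ for all $g$. With probability at least $1-e^{-y}$,
$$\Big\|\frac1n\sum_iZ_i\Big\|\le2\sqrt{\frac{\mathbb E\|Z_1\|^2}n}+\sigma\sqrt{\frac{2y}n}+\frac{2By}n .$$
Take $\ell=n^{-1/(2d+1)}$ and $y=1/\ell$, so that $\varepsilon_n=\ell^{d+1}$.

For the vectors defining $D$, Lemma S2 gives $B\le C$. The Poincaré inequality on each convex cell (Payne and Weinberger, 1960) and Lemma S2 give
$$\operatorname{Var}\langle g,Z_1\rangle=\|(\mathrm{Id}-\Pi)Rg\|_{L^2(\nu)}^2\lesssim\ell^2\|g\|_{\mathfrak h}^2 .$$
Hence $D\lesssim\sqrt{\ell/n}+1/(n\ell)\lesssim\varepsilon_n$.

The quantity $\chi$ is the norm of the mean of the vectors $\big((\mathbf 1_{O_k}(Y_i)-\nu(O_k))/\sqrt{\nu(O_k)}\big)_k$. For these, $B\lesssim\ell^{-d/2}$ and $\sigma\le1$. Hence $\chi^2\lesssim1/(n\ell^d)=\varepsilon_n$.

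Finally, $\mathbb P(E^c)\lesssim e^{-1/\ell}$, and Lemma S5 gives H1. $\square$

## S3. Proof of Theorem 2

We first record the entropy identity in a form that also covers the particle system.

**Lemma S6.** *Let $\lambda_t>0$ be deterministic, continuous, and constant on $[0,1]$. Let $X_t\in\Omega^N$ solve*
$$dX_t^i=\xi_t^i\,dt+\sqrt{2\lambda_t}\,dW_t^i-X_t^i\,d\Gamma_t^i,$$
*with progressively measurable drifts satisfying $|\xi^i_t|\le B$. Let $P_t$ be its law and $\bar\xi_t(x)=\mathbb E[\xi_t|X_t=x]$. Then*
$$\mathcal H(P_1)\le N\big(C(d,\lambda_0)+B^2/(2\lambda_0)\big).$$
*On $(0,\infty)$, the density $\rho_t=dP_t/du^{\otimes N}$ satisfies $\rho\in L^2_{\rm loc}(H^1)$ and $\partial_t\rho\in L^2_{\rm loc}((H^1)^*)$. For almost every $t$,*
$$\langle\partial_t\rho_t,f\rangle=\int\nabla f\cdot(\bar\xi_t-\lambda_t\nabla\log\rho_t)\,dP_t\qquad\text{for all }f\in H^1(\Omega^N). \tag{S7}$$
*The entropy $\mathcal H(P_t)$ is locally absolutely continuous, and its derivative is the right side of (S7) with $f=\log\rho_t$.*

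*Proof.* By Girsanov's theorem, $P_t$ has a density with respect to the law of the driftless reflected process, and its second moment is at most $\exp(NB^2\int_0^tdr/(2\lambda_r))$. The Neumann heat kernel of the ball is bounded at positive times. Thus $\|\rho_t\|_{L^2}$ is locally bounded, and the first claim follows from $\mathcal H(P_1)\le\log\|\rho_1\|_{L^2}^2$.

Let $f_k$ be the orthonormal basis formed by products of Neumann eigenfunctions of the ball, with eigenvalues $\gamma_k$. It is also an orthogonal basis of $H^1(\Omega^N)$. In Itô's formula for $f_k$ the reflection terms vanish, so $a_k=\int f_k\,dP_t$ satisfies
$$a_k'=-\lambda_t\gamma_ka_k+\int\nabla f_k\cdot\bar\xi_t\,dP_t .$$
By Bessel's inequality, $\sum_{\gamma_k>0}\gamma_k^{-1}(\int\nabla f_k\cdot\bar\xi_t\,dP_t)^2\le NB^2\|\rho_t\|_{L^2}^2$. Multiplying the equation by $a_k$, summing and integrating in time gives the stated regularity, and (S7) follows.

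Finally, apply the chain rule to $\int(\rho_t+\delta)\log(\rho_t+\delta)$ and let $\delta\to0$. The drift is bounded, so Young's inequality bounds the time integral of the Fisher information and justifies the limit. $\square$

**Existence.** Fix a finite horizon, and let $\mu_t^0$ be the laws of the driftless reflected process started from $\mu_0$. Let $\mathcal K$ be the set of curves $(m_t)$ in $\mathcal P(\Omega)$ such that
$$\mathcal W_1(m_t,m_{t'})\le C'|t-t'|^{1/2},\qquad m_t(O)\ge c'\mu_t^0(O)^2\ \text{ for all closed }O.$$
This set is convex and compact. Map a curve $m$ to the laws of the reflected diffusion with drift $v(\cdot,m_t)$, constructed by Girsanov's theorem. For suitable $C',c'$ the image lies in $\mathcal K$. The first condition follows from Itô's formula for $|X_t-X_{t'}|^2$, and the second from Cauchy-Schwarz applied to the Girsanov density.

For $t>0$, each $m_t$ has full support, so its projected distribution functions are strictly increasing. If $m^k\to m$ in $\mathcal K$, the maps $T_\theta$ therefore converge outside a countable set. The drifts then converge almost everywhere, and the Girsanov densities converge in $L^1$. Schauder's theorem gives a fixed point, and concatenation gives a global solution.

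**Dissipation.** Consider any solution, and write
$$S=\mathcal{SW}_2(\mu_t,\omega),\qquad G=\tfrac12S^2+\lambda_t\big(\mathcal H(\mu_t)-\mathcal H(\pi)\big),\qquad\hat\mu_t\propto e^{-\Psi_{\mu_t}/\lambda_t}u .$$
The potentials are bounded in $H^1$, so (2) shows that $S^2$ is Lipschitz in the $(H^1)^*$ norm of the density. By Lemma S6 it is locally absolutely continuous in time. Applying (2) on both sides of a point of differentiability gives $(S^2/2)'=\langle\partial_t\rho_t,\Psi_{\mu_t}\rangle$. Lemma S6 then yields
$$G'=-\lambda^2\,\mathcal I(\mu_t|\hat\mu_t)+\lambda'\big(\mathcal H(\mu_t)-\mathcal H(\pi)\big). \tag{S8}$$
As in Chizat (2022) and Nitanda et al. (2022), convexity bounds the divergence from $\hat\mu_t$ from below. Using (2) and $\varepsilon\le\lambda$,
$$\begin{aligned}\lambda\,\mathrm{KL}(\mu_t|\hat\mu_t)&\ge\lambda\,\mathrm{KL}(\mu_t|\hat\mu_t)-\lambda\,\mathrm{KL}(\pi|\hat\mu_t)\\&=\lambda\big(\mathcal H(\mu_t)-\mathcal H(\pi)\big)+\int\Psi_{\mu_t}\,d(\mu_t-\pi)\ \ge\ G-\tfrac12M^2\lambda^2 .\end{aligned} \tag{S9}$$

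**An invariant region.** Put $g=G/\lambda^2$ and $r=S/\lambda$. By (S4) and (S5),
$$\mathcal H(\mu_t)-\mathcal H(\pi)\ge\mathrm{KL}(\mu_t|\nu)-b\lambda(r+M),$$
and hence
$$g\ge\tfrac12r^2-b(r+M)+\mathrm{KL}(\mu_t|\nu)/\lambda. \tag{S10}$$
The schedule satisfies $-\lambda^2/\Lambda\le\lambda'\le0$. Combining (S8) and (S9) with (3) and (S3), we get
$$g'\le\lambda\Big[-\alpha e^{-b(r+M)}\big(g-\tfrac12M^2\big)+\frac{b(r+M)+2|g|}\Lambda\Big]. \tag{S11}$$

Since $\lambda=1$ on $[0,1]$, Lemma S6 gives $g(1)\le2+\mathcal H(\mu_1)\le C_d$, whatever $\mu_0$ is. Let $g_0=\max(C_d,\,M^2/2+1)$. Whenever $g\in[g_0,g_0+1]$, inequality (S10) gives $r\le r_0(d,A,M)$. The bracket in (S11) is then nonpositive provided
$$\Lambda\ge\Lambda_0:=\max\Big\{1,\ \alpha^{-1}e^{b(r_0+M)}\big(b(r_0+M)+2g_0+2\big)\Big\}.$$
As $g$ is locally absolutely continuous, $g\le g_0$ for all $t\ge1$. Now (S10) bounds both $r$ and $\mathrm{KL}(\mu_t|\nu)/\lambda_t$, which proves the theorem. $\square$

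## S4. Proof of Theorem 3

We smooth the target quantiles, in the analysis only. Let $\eta=\varepsilon^3$, and extend $Q_{\omega_\theta}$ beyond $p=1$ by its value at $1$. Let $\omega'$ be the sketch whose quantile functions on $(0,1]$ are $p\mapsto\eta^{-1}\int_p^{p+\eta}Q_{\omega_\theta}$. These are $2/\eta$-Lipschitz, and
$$\mathcal{SW}_2^2(\omega,\omega')\le2\iint\big(Q_{\omega_\theta}(p+\eta)-Q_{\omega_\theta}(p)\big)\,dp\,d\theta\le4\eta .$$
Thus $\omega'$ satisfies H1 with the same $\pi$ and with $M'=M+2$.

For $x\in\Omega^N$, set
$$S(x)=\mathcal{SW}_2(\mu_x,\omega'),\qquad\Phi=(S^2+\varepsilon^2)^{1/2},\qquad |x|_N^2=\frac1N\sum_i|x^i|^2 .$$
Let $v'(x)$ be the drift in (7), with $\omega'$ in place of $\omega$ and the exact integral over directions. Jensen's inequality gives $|v'|_N\le S$. The function $\Phi$ is Lipschitz. When the points $x^i$ are distinct, their projections are distinct for almost every $\theta$, and differentiating the quantile formula gives
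$$-N\nabla\Phi=v'/\Phi=:\xi^\star .$$
Take $\kappa_0=1/(4b)$, and define
$$\mathsf G\propto e^{-N\Phi/\kappa}u^{\otimes N},\qquad\mathcal L(P)=\int\Phi\,dP+\kappa\Big(\frac{\mathcal H(P)}N-\mathcal H(\pi)\Big).$$

**Lemma S7.** *For every law $P$ on $\Omega^N$ with an $H^1$ density,*
$$\frac34\int\Phi\,dP+\frac\kappa N\,\mathrm{KL}(P|\nu^{\otimes N})\le\mathcal L(P)+C\varepsilon, \tag{S12}$$
$$\frac1N\,\mathcal I(P|\mathsf G)\ge c\,\mathcal L(P)-C\varepsilon. \tag{S13}$$

*Proof.* As in (S5),
$$\frac{\mathcal H(P)}N-\mathcal H(\pi)=\frac{\mathrm{KL}(P|\nu^{\otimes N})}N-\mathrm{KL}(\pi|\nu)+\iint V\,d(\mu_x-\pi)\,P(dx).$$
Inequality (S4) and $\kappa b\le1/4$ give (S12). We prove (S13) in three steps.

*(1) Changing one particle.* Let $x$ and $x'$ differ in one coordinate. By (2) and (S3),
$$S^2(x)-S^2(x')\le\frac2N\operatorname{osc}\Psi_{\mu_x}\le\frac{2b(1+M')}N\,\Phi(x).$$
Dividing by $\Phi(x)+\Phi(x')$ and using symmetry gives $N|\Phi(x)-\Phi(x')|\le2b(1+M')$. Write $P_i$ and $\mathsf G_i$ for the conditional laws of particle $i$ given all the others. By (3), each $\mathsf G_i$ satisfies a log-Sobolev inequality with constant $\alpha'=\alpha e^{-2b(1+M')/\kappa}$.

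*(2) Resampling one particle from $\pi$.* Let $x^{i\leftarrow y}$ denote $x$ with its $i$th point replaced by $y$, and set
$$\mathcal Af(x)=\sum_i\int\big(f(x^{i\leftarrow y})-f(x)\big)\,\pi(dy).$$
Fix $\theta$ and $z$, and let $p=F_{(\mu_x)_\theta}(z)$ and $\bar p=F_{\pi_\theta}(z)$. Resampling particle $i$ changes $p$ by at most $1/N$, and the mean changes sum to $\bar p-p$. The function $c_z$ of (S1), taken for $\omega'_\theta$, is convex and has a $4/\eta$-Lipschitz derivative. Hence
$$\mathcal A[c_z(p)]\le c_z'(p)(\bar p-p)+\frac2{N\eta}\le c_z(\bar p)-c_z(p)+\frac2{N\eta}.$$
Integrating in $z$ and $\theta$ and using $N\eta\ge\varepsilon^{-2}$, we get
$$\mathcal AS^2\le\mathcal{SW}_2^2(\pi,\omega')-S^2+4\varepsilon^2\le-\Phi^2+C\varepsilon^2 .$$
By concavity of the square root, $\mathcal A\Phi\le\mathcal AS^2/(2\Phi)\le-\Phi/2+C\varepsilon$.

*(3) Summing over particles.* The Fisher information is the sum of its conditional parts. By step (1), with expectations under $P$,
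$$\begin{aligned}\frac{\mathcal I(P|\mathsf G)}{\alpha'}&\ge\sum_i\mathbb E\big[\mathrm{KL}(P_i|\mathsf G_i)-\mathrm{KL}(\pi|\mathsf G_i)\big]\\&=\sum_i\mathbb E\,\mathcal H(P_i)-N\mathcal H(\pi)-\frac N\kappa\int\mathcal A\Phi\,dP .\end{aligned}$$
The chain rule and convexity of entropy give $\sum_i\mathbb E\,\mathcal H(P_i)\ge\mathcal H(P)$. By step (2) and then (S12),
$$\frac{\kappa}{\alpha'N}\,\mathcal I(P|\mathsf G)\ge\mathcal L(P)-\frac12\int\Phi\,dP-C\varepsilon\ge\frac13\mathcal L(P)-C\varepsilon.\qquad\square$$

We now embed the algorithm in continuous time. For $t\in[kh,(k+1)h)$, let $\xi_t=\hat v/\hat\Phi$ be the drift of iteration $k$, so that $|\xi_t^i|\le2/\varepsilon$. Realize the Gaussian vectors as Brownian increments, and include the directions of iteration $k$ in the filtration at time $kh$. With
$$U_t^i=\int_0^t\xi_r^i\,dr+\sqrt{2\kappa}\,W_t^i,$$
the algorithm reads $\bar X_{k+1}^i=\mathrm{Proj}_\Omega(\bar X_k^i+U_{(k+1)h}^i-U_{kh}^i)$. Let $X^i$ be the continuous reflection of the same path (Tanaka, 1979):
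$$dX_t^i=dU_t^i-X_t^i\,d\Gamma_t^i,\qquad X_0^i=\bar X_0^i .$$
Step (1) of the next proof follows Tanaka (1979) and Bubeck et al. (2018).

**Lemma S8.** *Let $1\le T\le C_1\log(1/\varepsilon)$ be a multiple of $h$, and let $\Delta_i=\sup_{t\le T}|\bar X_{\lfloor t/h\rfloor}^i-X_t^i|$. With constants that may also depend on $C_1$, we have $\mathbb E\Delta_i\lesssim\varepsilon^8$ and*
$$\mathbb E|\xi_t-\xi^\star(X_t)|_N^2\le C\varepsilon+e_t,\qquad\text{where }e_t\ge0\text{ and }\int_0^Te_t\,dt\le C\varepsilon .$$

*Proof.* *(1) Projection versus reflection.* We drop the index $i$. Let $m$ be the maximum over $t\in[0,T]$ of $|U_t-U_{kh}|$, where $t\in[kh,(k+1)h]$. On that interval, put $y_t=\bar X_k+U_t-U_{kh}$. Since $|X_t|=1$ on the support of $d\Gamma$,
$$d|y_t-X_t|^2=2(y_t\cdot X_t-1)\,d\Gamma_t\le2m\,d\Gamma_t .$$
The projection at the end of the step does not increase the distance to $X_{(k+1)h}$. Summing over steps gives $\Delta\le m+(2m\Gamma_T)^{1/2}$.

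The Gaussian maximal inequality gives $\mathbb Em^4\lesssim(h\log(eT/h))^2$. Itô's formula for $|X_t|^2$ bounds $2\Gamma_T$ by $1+(4/\varepsilon+2\kappa d)T$ plus a martingale with bracket at most $8\kappa T$. Thus $\mathbb E\Gamma_T^4\lesssim(T/\varepsilon)^4$, and
$$\mathbb E\Delta^4\lesssim h\log(eT/h)\,T^2\varepsilon^{-2}\lesssim\varepsilon^{35}\log^3(1/\varepsilon). \tag{S14}$$
In particular, $\mathbb E\Delta\lesssim\varepsilon^8$.

*(2) Near-collisions.* For $i\ne i'$, apply Itô's formula to $f(X_t^i-X_t^{i'})$, where $f(y)=(\delta^2+|y|^2)^{1/2}$. We have $|\nabla f|\le1$, and the Laplacian of $f$ is at least $(d-1)/f$. The drifts and local times contribute $O(T/\varepsilon)$. Letting $\delta\to0$ gives
$$\mathbb E\int_0^T\frac{dt}{|X_t^i-X_t^{i'}|}\lesssim\frac T\varepsilon .$$
Put $\Theta_t^{ii'}=\min\{1,(\Delta_i+\Delta_{i'})/|X_t^i-X_t^{i'}|\}$. Using $\min(1,a)\le a^{4/5}$, Hölder's inequality and (S14),
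$$\int_0^T\mathbb E\,\Theta_t^{ii'}\,dt\lesssim\big(T\varepsilon^{35}\log^3(1/\varepsilon)\big)^{1/5}(T/\varepsilon)^{4/5}\lesssim\varepsilon^6. \tag{S15}$$

*(3) The drift error.* Since $|v'|_N\le\Phi$, $\hat\Phi\ge\varepsilon$ and $|\hat\Phi-\Phi|\le|\hat S-S|$,
$$|\xi_t-\xi^\star(X_t)|_N\le\varepsilon^{-1}\big(|\hat v-v'(X_t)|_N+|\hat S-S(X_t)|\big).$$
We pass from $(\hat v,\hat S)$ to $(v'(X_t),S(X_t))$ by three replacements.

First, replace the random directions by the exact integral. This costs at most $4/L$ in mean square for $\hat v$, whose summands have norm at most $2$. Let $S_0$ be the exact value of $\hat S$. Since $\mathcal W_2^4\le4\mathcal W_2^2$, conditionally on $\bar X_k$ we also have $\mathbb E|\hat S-S_0|^2\le\operatorname{Var}(\hat S^2)/S_0^2\le4/L$. If $S_0=0$, then $\hat S=0$ almost surely.

Second, replace $\omega$ by $\omega'$. This changes each quantity by at most $\mathcal{SW}_2(\omega,\omega')\le2\sqrt\eta$. The first two replacements therefore contribute $C\varepsilon^{-2}(L^{-1}+\eta)\le C\varepsilon$.

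Third, replace $\bar X_k$ by $X_t$. This changes $S$ by at most $|\bar X_k-X_t|_N$. A uniform hyperplane through the origin separates two vectors $y,y'$ with probability at most $\min(1,|y-y'|/|y|)$. Hence particles $i$ and $i'$ are ordered differently in the two configurations for a set of directions of measure at most $\Theta_t^{ii'}$. Changing a rank by one changes the averaged quantile of $\omega'_\theta$ by at most $2/(N\eta)$. Thus
$$|v'^i(\bar X_k)-v'^i(X_t)|\le\Delta_i+\frac2{N\eta}\sum_{i'\ne i}\Theta_t^{ii'} .$$
The left side is at most $4$, so its square is at most four times the right side. By (S14) and (S15), the time integral of this third contribution is $\lesssim\varepsilon^{-2}(T\varepsilon^8+\varepsilon^{-3}\varepsilon^6)\lesssim\varepsilon$. $\square$

### Completion of the proof

**The reflected process.** Let $P_t$ be the law of $X_t$. Since $\kappa\nabla\log(dP_t/d\mathsf G)=\kappa\nabla\log\rho_t-\xi^\star$, Lemma S6 gives
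$$\frac d{dt}\mathcal L(P_t)=-\frac{\kappa^2}N\mathcal I(P_t|\mathsf G)+\frac\kappa N\int\nabla\log\frac{dP_t}{d\mathsf G}\cdot(\bar\xi_t-\xi^\star)\,dP_t .$$
By Young's inequality, Jensen's inequality and (S13), there is $c_1>0$, independent of the horizon, such that
$$\frac d{dt}\mathcal L(P_t)\le-c_1\mathcal L(P_t)+C\varepsilon+\tfrac12\,\mathbb E|\xi_t-\xi^\star(X_t)|_N^2 .$$

Let $T_0=2+(3/c_1)\log(1/\varepsilon)$. The algorithm is a Markov chain and its initial configuration is arbitrary. Discarding early iterations, we may therefore assume that $T=Kh\in[T_0,T_0+1]$. Choose a multiple $\tau$ of $h$ in $[\varepsilon^3,2\varepsilon^3]$, and put $t_0=T-\tau=k_0h$.

Lemma S6 gives $\mathcal L(P_1)\lesssim\varepsilon^{-2}$. Grönwall's inequality and Lemma S8 then give $\mathcal L(P_{t_0})\le C\varepsilon$. By (S12),
$$\mathrm{KL}(P_{t_0}|\nu^{\otimes N})\le CN\varepsilon .$$

Let $J$ be the random $j$-tuple of output indices, which we draw at time zero. Divergence from a product measure is superadditive over disjoint blocks of coordinates. Apply this to $\lfloor N/j\rfloor$ blocks of a random permutation, and use convexity and Pinsker's inequality. This gives
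$$\|\mathrm{Law}(X_{t_0}^J)-\nu^{\otimes j}\|_{\rm TV}\lesssim\sqrt{j\varepsilon}. \tag{S16}$$

**The output.** We use the noise on $[t_0,T]$ to transfer (S16) to the algorithm. We may assume $j\varepsilon\le1$, so that $j\varepsilon\le\sqrt{j\varepsilon}$. Each of the following operations changes the law of the output by $O(\sqrt{j\varepsilon})$ in total variation.

1. Replace the paths $(U_t^i-U_{t_0}^i)_{i\in J}$ by Brownian motions $B^i$, of variance $2\kappa$ per unit time and independent of the past. By Girsanov's theorem, the relative entropy of this change is at most $j\tau/(\kappa\varepsilon^2)\lesssim j\varepsilon$.

2. Omit the projections after time $t_0$, so that the output becomes $\bar X_{k_0}^J+B_\tau$. This matters only if some $i\in J$ has $|X_{t_0}^i|>1-2\varepsilon$, or $|\bar X^i_{k_0}-X^i_{t_0}|>\varepsilon$, or $\sup|B^i|>\varepsilon$. By (S16), Lemma S8 and Doob's inequality, this has probability $\lesssim\sqrt{j\varepsilon}+j(\varepsilon+\varepsilon^7+\tau/\varepsilon^2)$.

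3. Replace $\bar X_{k_0}^J$ by $X_{t_0}^J$. Conditionally on the past, this shifts the mean of a Gaussian vector, at a cost $\lesssim j\max_i\mathbb E\Delta_i/\sqrt\tau\lesssim j\varepsilon$.

4. Replace $X_{t_0}^J$ by a sample of $\nu^{\otimes j}$, using (S16).

5. Remove $B_\tau$. Since $V\in H^1\cap L^\infty$, the function $e^V\mathbf 1_\Omega$ has bounded variation on $\mathbb R^d$. The cost is therefore $\lesssim j\sqrt\tau\lesssim j\varepsilon$.

After these operations the law is $\nu^{\otimes j}$, which proves Theorem 3. $\square$

## S5. Proof of Corollary 2

For $n\ge4$ we have $\varepsilon_n\le1/2$. On the event of Proposition 1, Theorem 3 gives $\|\hat\nu-\nu\|_{\rm TV}\lesssim\sqrt{\varepsilon_n}=n^{-s/(2s+d)}$. The complementary event has probability at most $C\exp(-n^{1/(2d+1)})\lesssim\sqrt{\varepsilon_n}$.

One iteration projects and sorts $N+n\le2N$ points along each of $L$ directions. The total number of arithmetic operations, comparisons and Gaussian draws is therefore
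$$O(KLN\log N)=O(\varepsilon_n^{-45}\log^2n).$$
Since $\varepsilon_n^{-1}\le n^{3/5}$ for all $d\ge2$, this is $O(n^{27}\log^2n)$. $\square$
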